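# Calibration without Complexity Conditions: One Refit Suffices for Double Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In double/debiased machine learning (DML), a nuisance function such as the propensity score is often re-estimated on the same observations that enter the score. Klaassen, Rabenseifner, Kueck and Bach (2025) prove asymptotic normality in this situation under an entropy condition on the re-estimation step. We remove this condition. The procedure is run once more after about $\sqrt N$ randomly chosen labels have been overwritten, and the change in the score on these units is used as a correction. The corrected estimator has the usual normal limit if the fitted values have in-sample error $o(N^{-1/4})$ and the usual product condition holds. No entropy bound, stability, convexity or out-of-sample accuracy is required of the procedure. The correction is minimax rate optimal: in the partially linear model, with nuisance errors $\varepsilon$ and a budget of $M$ changed labels, the optimal rate is $N^{-1/2}+\varepsilon^2+\varepsilon/\sqrt{M+1}$. For the uncorrected estimator with foldwise convex least squares calibration, we replace the entropy condition by a necessary and sufficient one.

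## 1 Introduction

### 1.1 Motivation

Consider the effect of a binary treatment $D$ on an outcome $Y$, with confounding controlled by covariates $X$. Most estimators of this effect involve the propensity score
$$m_0(x)=P(D=1\mid X=x).$$
Machine learning predictions of $m_0$ are often poorly calibrated, so they are commonly adjusted by a second regression of $D$ on the predictions. It is convenient to run this regression on the observations that are then used to estimate the effect.

The calibrated value $\tilde m_i$ then depends on the treatment $D_i$ of the same unit. Neyman orthogonality gives no protection against this dependence. For example, the fitted values
$$\tilde m_i=m_0(X_i)+\varepsilon\,\{D_i-m_0(X_i)\}\tag{1}$$
are within $\varepsilon$ of the truth. In the partially linear model with a nonzero effect, they produce a bias of order $\varepsilon$, where one would hope for $\varepsilon^2$.

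Existing theory excludes such behavior by restricting the complexity or the instability of the procedure. These restrictions are hard to check once calibration involves several scores, covariates, boosting or data-driven tuning. We ask whether accuracy of the fitted values can be enough.

### 1.2 Related Literature

Our starting point is Theorem 1 of Klaassen, Rabenseifner, Kueck and Bach (2025), henceforth KRKB. It extends the DML theory of Chernozhukov et al. (2018) to nuisance functions re-estimated on the evaluation data, either fold by fold (their Algorithms 3 and 4) or on the full sample (their Algorithm 5). Their Assumption 4, which we call the *complexity condition*, bounds an entropy integral of the re-estimation class. For isotonic calibration, van der Laan et al. (2024a,b) obtain results under weaker nuisance conditions. These also rely on the low complexity of monotone functions.

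There are three established ways to control the reuse of data. Entropy arguments restrict the function class (Belloni et al., 2018); see Chen and Chiang (2026) for DML without cross-fitting under multiway dependence. Stability arguments require leave-one-out changes of order $o(N^{-1/2})$ (Chen, Syrgkanis and Austern, 2022). Cross-fitting requires a learner that is accurate at units withheld from training, which needs separate constructions in designs such as latent factor models (Abadie et al., 2024). For linear first steps, the own-observation bias can also be removed by the jackknife (Cattaneo, Jansson and Ma, 2019).

The structure-agnostic lower bounds of Balakrishnan, Kennedy and Wasserman (2023) and Jin, Mackey and Syrgkanis (2025) treat the nuisance estimates as fixed, so this bias does not arise in them. Gu et al. (2026) improve the second-order remainder, which is a different term.

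Several ingredients of our method are known. The correction is a difference estimator (Cassel, Särndal and Wretman, 1976) and resembles corrected cross-validation (Burman, 1989). Perturbing responses to measure overfitting goes back at least to Ye (1998) and Efron (2004), and Hauenstein, Wood and Dormann (2018) flip random subsets of binary labels for this purpose. Wild refitting (Wainwright, 2025; Hu and Simchi-Levi, 2025) uses refits to bound prediction risk from above. The contiguity of contamination at level $N^{-1/2}$ is classical in robust statistics (Rieder, 1994).

This paper adds a fourth way to control data reuse, which needs only in-sample accuracy. Theorem 1 removes the complexity condition for smooth scores, under any sample-splitting scheme for the re-estimated component or none. Theorem 2 treats the abstract scores of KRKB. Theorem 3 determines when their uncorrected estimator is valid under foldwise convex calibration. Theorem 4 shows that a refit is unavoidable in general and that the number of changed labels has optimal order.

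**Plan of the Paper.** Section 2 introduces the refit and establishes its accuracy. Section 3 gives the algorithm, the general theorems and their application to the interactive and partially linear models. Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Propensity Score Calibration and Refitting

### 2.1 In-Sample Rates

The *design* $\mathcal X$ consists of the covariates of all units, the fold partitions and the learners' random seeds. We assume throughout that the observations $W_1,\dots,W_N$ are independent given $\mathcal X$. Independent and identically distributed (i.i.d.) sampling is a special case.

Write $\mathbb E_N[x]=N^{-1}\sum_i x_i$ and $\|x\|_N^2=\mathbb E_N[|x|^2]$. The constant $c\in(0,1/4]$ is fixed, and $C$ denotes a finite constant. All $O_P$ statements are uniform over laws and learners that satisfy the assumptions with the same constants and sequences.

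The re-estimated nuisance has a fixed number $p$ of components. Its true value at unit $i$ is a design-measurable vector $t_i\in\mathbb T$, where $\mathbb T$ is a product of $p$ compact intervals. Component $j$ is learned from *labels* $Z_i^j$, each a function of $W_i$. A *learner* is any measurable map $A_j$ from $(\mathcal X,Z_1^j,\dots,Z_N^j)$ to $N$ values in the $j$th interval. We write $\tilde t_i\in\mathbb T$ for the fitted values and $Z_i=(Z_i^j)_{j\le p}$.

In the **calibration setting**, $p=1$, $Z_i=D_i$, $\mathbb T=[c,1-c]$ and $t_i=m_i:=m_0(X_i)\in[2c,1-2c]$. The learner is the entire pipeline of initial estimation, tuning, calibration and clipping. All splitting schemes of KRKB are of this form.

**Assumption 1 (In-sample rate).** For sequences $\Delta_N\to0$ and $N^{-1/2}\le\varepsilon_N\to0$,
$$P(\|\tilde t-t\|_N>\varepsilon_N)\le\Delta_N .$$

This assumption concerns one sample size and the true law of the data. It says nothing about subsamples or new covariate values.

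### 2.2 Masking and Refitting

**Assumption 2 (Reference labels).** Let $P_i^j$ be the law of $Z_i^j$ given $\mathcal X$. There are design-measurable probability measures $Q_i^j$ and a constant $\Gamma\ge1$ with $Q_i^j\le\Gamma P_i^j$.

The analyst must be able to draw from $Q_i^j$, but it need not approximate $P_i^j$. In the calibration setting, the point mass at $0$ works with $\Gamma=1/(2c)$. For an outcome regression in the treated arm, the label is $(D_i,D_iY_i)$ and the point mass at $(0,0)$ works under the same overlap condition. If a label has a density bounded below on a known interval, one can use the uniform law on that interval.

**Definition 1 (Masked refit).** Fix $1\le M\le N$. Put each unit in a block $B$ with probability $M/N$, independently of the other units and of the data. For $i\in B$, replace each $Z_i^j$ by an independent draw from $Q_i^j$. Call the resulting labels $Z^*$. Run each learner again on $Z^*$ with the same design, and call the fitted values $t_i^*$.

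Write $\mathbb E_B[x]=M^{-1}\sum_{i\in B}x_i$ and $\|x\|_B^2=\mathbb E_B[|x|^2]$. If $x$ is a function of the original data and the design, then
$$E(\mathbb E_B[x]\mid\text{data})=\mathbb E_N[x],\qquad \operatorname{Var}(\mathbb E_B[x]\mid\text{data})\le\|x\|_N^2/M.\tag{2}$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $(\Gamma-1)M^2\le CN$. Then*
$$\|t^*-t\|_B=O_P(\varepsilon_N).$$
*Given $\mathcal G=\sigma(\mathcal X,B,Z^*)$, the observations $(W_i)_{i\in B}$ are independent and have the same laws as given $\mathcal X$.*

The refit is thus accurate at the very units whose labels were overwritten. The reason is that no learner can reliably detect $\sqrt N$ random replacements, and no learner can locate them.

## 3 Calibration for Double Machine Learning

### 3.1 Double Machine Learning Theory and Algorithms

As in KRKB, the target $\theta_0\in\mathbb R$ solves $E[\psi(W;\theta_0,\eta_0)]=0$ for a linear score
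$$\psi(W;\theta,\eta)=\psi^a(W;\eta)\,\theta+\psi^b(W;\eta),\qquad\eta=(\eta^{(1)},\eta^{(2)}).$$
The component $\eta^{(1)}$, which may be absent, is cross-fitted over a fixed number of equal folds. Let $\hat\eta_i^{(1)}$ be the estimate used at unit $i$. The re-estimated component enters the score through its value $\eta^{(2)}(X)\in\mathbb T$, and $t_i=\eta_0^{(2)}(X_i)$. For $u\in\mathbb T$, abbreviate
$$\psi_i(\theta,u)=\psi(W_i;\theta,\hat\eta_i^{(1)},u),\qquad\psi_i^0(u)=\psi(W_i;\theta_0,\eta_0^{(1)},u).$$
Set $\psi_0=\psi(\cdot\,;\theta_0,\eta_0)$, $J_0=E[\psi^a(W;\eta_0)]$, $\sigma^2=J_0^{-2}E[\psi_0^2]$ and $\bar\psi=-\psi_0/(\sigma J_0)$.

The uncorrected estimator $\tilde\theta$ of KRKB solves $\mathbb E_N[\psi_i(\theta,\tilde t_i)]=0$. Algorithm 1 adds one term to this equation.

> **Algorithm 1 (DML with one masked refit).**
>
> 1. Compute $\hat\eta_i^{(1)}$ and the fitted values $\tilde t_i$.
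> 2. Draw $B$ and compute $t_i^*$ as in Definition 1. The default is $M=\sqrt N$.
> 3. Return the solution $\check\theta$ of
> $$\Psi(\theta):=\mathbb E_N[\psi_i(\theta,\tilde t_i)]+\mathbb E_B[\psi_i(\theta,t_i^*)-\psi_i(\theta,\tilde t_i)]=0.\tag{3}$$

All scores in (3) are evaluated at the original observations. The artificial labels are used only for refitting. We write $\check J$ for the slope of the affine function $\Psi$.

**Assumption 3 (Standard DML conditions).**

(i) The observations are i.i.d., $c\le|J_0|\le C$, $E[\psi_0^2]\ge1/C$, and $\|\psi_0\|_{P,q}\le C$ for some $q>2$.

(ii) Every $\eta$ in a set $\mathcal T_N$ satisfies
$$\|\psi(W;\theta_0,\eta)-\psi_0(W)\|_{P,2}\le r_N',\qquad|E[\psi(W;\theta_0,\eta)]|\le\lambda_N,$$
$$|E[\psi^a(W;\eta)]-J_0|\le r_N,\qquad\|\psi^a(W;\eta)\|_{P,2}\le C,$$
where $\rho_N:=N^{-1/2}+r_N+r_N'+\sqrt N\lambda_N\to0$.

(iii) With probability at least $1-\Delta_N$, $(\hat\eta_i^{(1)},\eta_0^{(2)})\in\mathcal T_N$ for all $i$.

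These are the usual conditions for DML when $\eta_0^{(2)}$ is known.

**Assumption 4 (Score regularity).**

(i) On $\mathbb T$, the gradient of $\psi_i^0$ is bounded by $L_i$ and is $L_i$-Lipschitz. Here $L_i$ is a function of $(\mathcal X,W_i)$ with $E[L_i^2\mid\mathcal X,Z_i]\le C$.

(ii) The score is orthogonal: $E[\nabla\psi_i^0(t_i)\mid\mathcal X]=0$.

(iii) The map $u\mapsto\psi_i(\theta_0,u)-\psi_i^0(u)$ is $\Lambda_i$-Lipschitz, with $\|\Lambda\|_N=O_P(\gamma_N)$ and $\gamma_N\to0$.

(iv) The map $u\mapsto\psi^a(W_i;\hat\eta_i^{(1)},u)$ is $L_i^a$-Lipschitz, with $\|L^a\|_N=O_P(1)$.

In the models of Section 3.2, $\gamma_N$ is the $L_2$ rate of $\hat\eta^{(1)}$. Neither Assumption 3 nor Assumption 4 restricts the maps $A_j$.

**Lemma 2.** *Suppose Assumptions 1, 2 and 4(i)–(iii) hold and $(\Gamma-1)M^2\le CN$. Then*
$$\Psi(\theta_0)=\mathbb E_N[\psi_i(\theta_0,t_i)]+O_P\big(\varepsilon_N(\varepsilon_N+\gamma_N+M^{-1/2})\big).$$
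*This requires neither identically distributed observations nor cross-fitting of $\hat\eta^{(1)}$.*

**Theorem 1.** *Suppose Assumptions 1–4 hold.*

*(a) If $1\le M\le\sqrt N$, then*
$$\frac{\sqrt N(\check\theta-\theta_0)}{\sigma}=\frac1{\sqrt N}\sum_{i=1}^N\bar\psi(W_i)+O_P\Big(\rho_N+\sqrt N\,\varepsilon_N(\varepsilon_N+\gamma_N+M^{-1/2})\Big).\tag{4}$$
*In particular, if $M=\sqrt N$, $\varepsilon_N=o(N^{-1/4})$ and $\varepsilon_N\gamma_N=o(N^{-1/2})$, then, uniformly over laws and learners,*
$$\sqrt N(\check\theta-\theta_0)/\hat\sigma\rightsquigarrow\mathcal N(0,1),\qquad\hat\sigma=\|\psi_i(\check\theta,\tilde t_i)\|_N/|\check J|.$$

*(b) In the calibration setting, draw the replacement labels from $\operatorname{Bernoulli}(\tilde m_i)$ instead. Then (4) holds for $1\le M\le\varepsilon_N^{-2}$. For $M=\varepsilon_N^{-2}$, the remainder is $O_P(\rho_N+\sqrt N\varepsilon_N(\varepsilon_N+\gamma_N))$.*

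The default in part (a) requires no knowledge of the rates. The remainder in part (b) is the usual one for cross-fitted DML, with no counterpart to the entropy terms $\tilde r_N$ and $\tilde r_N^a$ of KRKB.

The theorem of KRKB also allows abstract nuisance parameters and scores that are not pointwise smooth. In return, it assumes accuracy in population norms. Under that assumption, the block can simply be deleted.

**Theorem 2.** *Suppose Assumption 3(i)–(ii) holds for an arbitrary linear score. Let $\tilde\eta_i$ be arbitrary data-dependent nuisance estimates with*
$$\|\psi(W_i;\theta_0,\tilde\eta_i)-\psi_0(W_i)\|_N=O_P(s_N),\qquad\|\psi^a(W_i;\tilde\eta_i)\|_N=O_P(1).$$
*Let $\eta^*$ be computed from the observations outside $B$ and lie in $\mathcal T_N$ with probability tending to one. Define $\check\theta$ by (3), with $\psi(W_i;\theta,\tilde\eta_i)$ and $\psi(W_i;\theta,\eta^*)$ as the original and refitted scores. If $M\to\infty$, then (4) holds with remainder*
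$$O_P\Big(\rho_N+\sqrt{N/M}\,(N^{-1/2}+r_N'+s_N)\Big).$$
*If $s_N\to0$, this is $o_P(1)$ for some $M=o(N)$.*

**Remark 1.** Suppose Assumptions 3 and 4 of KRKB hold for the law $P$ at all sample sizes between $N/2$ and $N$. Then the hypotheses of Theorem 2 hold for $M=o(N)$, with $s_N\to0$. Theorem 2 thus weakens their complexity condition to consistency of the score in the empirical and population norms, at any rate.

We next ask when no correction is needed. In the calibration setting, put $V_i=D_i-m_i$. Because $D_i$ is binary, Assumption 4(i)–(ii) implies
$$E[\nabla\psi_i^0(m_i)\mid\mathcal X,D_i]=a_iV_i$$
for bounded design-measurable coefficients $a_i$.

Call a calibration procedure *foldwise convex* if, on each of a fixed number of folds $I$,
$$(\tilde m_i)_{i\in I}=\arg\min_u\Big\{\tfrac12\sum_{i\in I}(D_i-u_i)^2+\Omega_I(u)\Big\}.\tag{5}$$
Here $\Omega_I$ is proper, closed, convex and infinite outside $[c,1-c]^I$. It may depend on the design and on the treatments outside $I$. This covers Algorithms 3 and 4 of KRKB with range-constrained isotonic regression on any number of scores, histogram binning, or ridge and lasso adjustments.

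Let $H_i$ be the fitted value at unit $i$ with $D_i$ set to $1$, minus the fitted value with $D_i$ set to $0$, holding $\Omega_I$ fixed. It is nonnegative.

**Theorem 3.** *Consider the calibration setting under Assumptions 1, 3 and 4.*

*(a) Suppose $E[\psi_i^0(u)\mid\mathcal X,D_i]$ does not depend on $u$. Then, for every learner, $\tilde\theta$ satisfies (4) with remainder $O_P(\rho_N+\varepsilon_N+\sqrt N\varepsilon_N\gamma_N)$.*

*(b) Suppose the procedure is foldwise convex and $\sqrt N\varepsilon_N(\varepsilon_N+\gamma_N)\to0$. Then*
$$\sqrt N(\tilde\theta-\theta_0)=-\frac{\sqrt N\,\mathbb E_N[\psi_0]+b_N+o_P(1)}{J_0+o_P(1)},\qquad b_N=\frac1{\sqrt N}\sum_{i=1}^Na_iV_i^2H_i.$$
*Hence $\tilde\theta$ satisfies (4) with remainder $o_P(1)$ if and only if $b_N=o_P(1)$.*

Part (a) is the familiar argument for weights that do not use outcomes (see Hirshberg and Wager, 2021), included for completeness. In part (b), convexity automatically controls the influence of $D_i$ on the other fitted values. Only its influence $H_i$ on its own fitted value remains.

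### 3.2 Calibration for Double Machine Learning Models

#### Interactive regression models

Let $Y=g_0(D,X)+U$ with $E[U\mid D,X]=0$ and $E[U^2\mid D,X]\le C$. The score for the average treatment effect is
$$g(1,X)-g(0,X)+w(D,m(X))\{Y-g(D,X)\}-\theta,\qquad w(D,u)=\frac Du-\frac{1-D}{1-u}.$$
Consider the calibration setting under Assumption 3(i), with $g_0$ cross-fitted at $L_2$ rate $\gamma_N$. The rest of Assumptions 3 and 4 then holds with
$$\lambda_N=r_N=0,\qquad r_N'\lesssim\gamma_N,\qquad L_i\lesssim|U_i|,\qquad\Lambda_i\lesssim|(\hat g-g_0)(D_i,X_i)|.$$
By Theorem 3(a), any calibration procedure satisfying Assumption 1 with $\varepsilon_N\gamma_N=o(N^{-1/2})$ is valid without correction.

If the outcome regression is also fitted in sample, the refit replaces sample splitting altogether. The covariates may then be fixed, dependent or partly latent.

**Corollary 1.** *Let $(D_i,Y_i)$ be independent given an arbitrary design. Suppose that*
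$$m_i=P(D_i=1\mid\mathcal X)\in[2c,1-2c],\quad E[|Y_i|^3\mid\mathcal X,D_i]\le C,\quad\operatorname{Var}(Y_i\mid\mathcal X,D_i)\ge c.$$
*Put $g_i(d)=E[Y_i\mid\mathcal X,D_i=d]$, $U_i=Y_i-g_i(D_i)$ and $\theta_N=\mathbb E_N[g_i(1)-g_i(0)]$.*

*Let $\tilde m\in[c,1-c]^N$ be a function of the design and the treatments, with $\|\tilde m-m\|_N=O_P(\gamma_N)$ and $\gamma_N\to0$. Let $t_i=(g_i(1),g_i(0))$ be learned from the labels $(D_i,D_iY_i)$ and $(1-D_i,(1-D_i)Y_i)$, respectively. Suppose Assumption 1 holds with $\varepsilon_N=o(N^{-1/4})$ and $\varepsilon_N\gamma_N=o(N^{-1/2})$.*

*Then Algorithm 1, with $\tilde m$ in place of $\hat\eta^{(1)}$, replacement labels $(0,0)$ and $M=\sqrt N$, satisfies*
$$\sqrt N(\check\theta-\theta_N)/\sigma_N\rightsquigarrow\mathcal N(0,1),\qquad\sigma_N^2=\mathbb E_N\big[E[w(D_i,m_i)^2U_i^2\mid\mathcal X]\big].$$

#### Partially linear regression models

Let $Y=\theta_0D+g_0(X)+U$ with $E[U\mid D,X]=0$, $E[U^2\mid D,X]\le C$ and $|\theta_0|\le C$. With $\ell_0(X)=E[Y\mid X]$, the score is
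$$\{Y-\ell(X)-\theta(D-m(X))\}\{D-m(X)\}.$$
Consider the calibration setting under Assumption 3(i), with $\ell_0$ cross-fitted at $L_2$ rate $\gamma_N$. The rest of Assumptions 3 and 4 holds with
$$\lambda_N=r_N=0,\qquad r_N'\le\gamma_N,\qquad L_i\lesssim1+|U_i|,\qquad\Lambda_i=|(\hat\ell-\ell_0)(X_i)|,\qquad L_i^a=2.$$
Theorem 1 therefore applies to every calibration procedure satisfying Assumption 1.

Here $\nabla\psi_i^0(m_i)=\theta_0V_i-U_i$, so $a_i=\theta_0$. Since $4c^2\le V_i^2\le1$, the condition in Theorem 3(b) is equivalent to
$$\theta_0\sum_{i=1}^NH_i=o_P(\sqrt N).$$
For $\varepsilon\le c$, example (1) is the ridge solution of (5) with penalty $\frac12(\varepsilon^{-1}-1)\sum_i(u_i-m_i)^2$, and $H_i=\varepsilon$. So for fixed $\theta_0\ne0$ and $N^{-1/2}\ll\varepsilon\ll N^{-1/4}$, the uncorrected estimator is not root-$N$ consistent, even if $\ell_0$ is known.

The last theorem shows that no other use of the fitted values avoids this problem. Let $\mathcal C_N(\varepsilon)$ consist of the pairs $(P,A)$ with the following properties.

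- The law $P$ is partially linear, with $X$ uniform on $[0,1]$, $Y\in\{-1,1\}$, $|E[Y\mid D,X]|\le3/4$ and $m_0\in[1/8,7/8]$.
- The estimate $\hat\ell=0$ is accurate: $\|\ell_0\|_{P,2}\le\varepsilon$.
- The propensity learner $A$ has values in $[1/16,15/16]$ and satisfies Assumption 1 with $\varepsilon_N=\varepsilon$ and $\Delta_N=N^{-1/2}$.

An *estimator with budget $M$* observes the data and the fitted values. It may rerun $A$ on any number of adaptively chosen label vectors, provided that their Hamming distances from $(D_i)_{i\le N}$ sum to at most $M$. It has no other access to $A$ or its seed.

**Theorem 4.** *Fix $\alpha\in(0,1/2]$. For $N^{-1/2}\le\varepsilon\le N^{-\alpha}$ and an integer $M\ge0$, put*
$$R=N^{-1/2}+\varepsilon^2+\frac{\varepsilon}{\sqrt{M+1}}.$$
*There is $c_\alpha>0$ such that, for all large $N$, every estimator $\hat\theta$ with budget $M$ satisfies*
$$\sup_{\mathcal C_N(\varepsilon)}P(|\hat\theta-\theta_0|\ge c_\alpha R)\ge1/4.$$
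*Conversely, there is an estimator with budget $M$ and at most one refit whose error is $O_P(R)$ uniformly over $\mathcal C_N(\varepsilon)$.*

Without a refit, the optimal error is of first order in $\varepsilon$. Root-$N$ estimation requires $M+1\gtrsim N\varepsilon^2$. Thus $\sqrt N$ is the smallest order of budget that works for all $\varepsilon=o(N^{-1/4})$.

## 4 Discussion

In-sample accuracy suffices for DML inference if the learner can be run a second time. The resulting estimator differs from that of KRKB, and Theorem 4 shows that a change of this kind is necessary once the complexity condition is dropped. Under i.i.d. sampling with out-of-sample guarantees, nested cross-fitting remains a valid alternative. Theorem 1 does not need those guarantees, and Corollary 1 does not need i.i.d. sampling either.

The corrected estimator is randomized, although the randomization is negligible to first order. Masking requires a dominated reference law. Asymptotic normality in Theorem 1 requires the rate $o(N^{-1/4})$ for the refitted components, even when a doubly robust score would tolerate a slower rate under cross-fitting. We do not know whether this last requirement can be relaxed, and we have not studied finite-sample performance.

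## References

Abadie, A., A. Agarwal, R. Dwivedi and A. Shah (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Belloni, A., V. Chernozhukov, D. Chetverikov and Y. Wei (2018). Uniformly valid post-regularization confidence regions for many functional parameters in Z-estimation framework. *Annals of Statistics* 46.

Burman, P. (1989). A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* 76.

Cassel, C. M., C. E. Särndal and J. H. Wretman (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika* 63.

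Cattaneo, M. D., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies* 86.

Chen, K. and H. D. Chiang (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.

Chen, Q., V. Syrgkanis and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. *NeurIPS* 35.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *JASA* 99.

Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hauenstein, S., S. N. Wood and C. F. Dormann (2018). Computing AIC for black-box models using generalized degrees of freedom: a comparison with cross-validation. *Communications in Statistics: Simulation and Computation* 47.

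Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Hu, H. and D. Simchi-Levi (2025). Perturbing the derivative: doubly wild refitting for model-free evaluation of opaque machine learning predictors. arXiv:2511.18789.

Jin, J., L. Mackey and V. Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Klaassen, S., J. Rabenseifner, J. Kueck and P. Bach (2025). Calibration strategies for robust causal estimation: theoretical and empirical insights on propensity score-based estimators. arXiv:2503.17290.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

van der Laan, L., Z. Lin, M. Carone and A. Luedtke (2024a). Stabilized inverse probability weighting via isotonic calibration. arXiv:2411.06342.

van der Laan, L., A. Luedtke and M. Carone (2024b). Doubly robust inference via calibration. arXiv:2411.02771.

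Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *JASA* 93.

# Supplementary Material

Write $e=\tilde t-t$ and $e^*=t^*-t$. We repeatedly use the conditional Markov inequality: if $E[|S|\mid\mathcal F]=O_P(a_N)$, then $S=O_P(a_N)$.

## S1 Proofs for Section 2

**Proof of Lemma 1.** Fix a component and suppress its index. Put $\beta=M/N$ and $q_i=dQ_i/dP_i\le\Gamma$. Given $\mathcal X$, the masked labels are independent with laws $(1-\beta)P_i+\beta Q_i$. Their likelihood ratio with respect to $\bigotimes_iP_i$ has second moment
$$\prod_i\Big\{1+\beta^2\int(q_i-1)^2\,dP_i\Big\}\le\exp\{(\Gamma-1)M^2/N\}\le e^C .$$
Apply Cauchy–Schwarz to the set of label vectors on which the learner has error above $\varepsilon_N$, and then Jensen's inequality over $\mathcal X$. This gives
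$$P(\|e^*\|_N>\varepsilon_N)\le e^{C/2}\Delta_N^{1/2}\to0.$$

The pairs $(1\{i\in B\},Z_i^*)$ are independent given $\mathcal X$. By Bayes' formula,
$$P(i\in B\mid\mathcal X,Z_1^*,\dots,Z_N^*)=\frac{\beta q_i(Z_i^*)}{1-\beta+\beta q_i(Z_i^*)}\le\frac{\beta\Gamma}{1-\beta+\beta\Gamma}\le\beta\Gamma .$$
The vector $e^*$ is a function of the conditioning variables. The conditional expectation of $\|e^*\|_B^2$ is therefore at most $\Gamma\|e^*\|_N^2$. Summing the resulting $O_P$ bounds over the $p$ components proves the first claim.

Given $(\mathcal X,B)$, the labels $Z^*$ are functions of $(W_i)_{i\notin B}$ and of independent reference draws. This proves the second claim. ∎

## S2 Proofs for Section 3

**Proof of Lemma 2.** Define
$$\varphi_i(u)=\psi_i^0(u)-\psi_i^0(t_i),\qquad\chi_i(u)=\psi_i(\theta_0,u)-\psi_i(\theta_0,t_i)-\varphi_i(u).$$
By (3),
$$\Psi(\theta_0)-\mathbb E_N[\psi_i(\theta_0,t_i)]=(\mathbb E_N-\mathbb E_B)[(\varphi_i+\chi_i)(\tilde t_i)]+\mathbb E_B[(\varphi_i+\chi_i)(t_i^*)].$$

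Since $|\chi_i(u)|\le\Lambda_i|u-t_i|$, the terms containing $\chi$ total at most
$$\|\Lambda\|_N\|e\|_N+\|\Lambda\|_B(\|e\|_B+\|e^*\|_B).$$
This is $O_P(\gamma_N\varepsilon_N)$ by the first part of (2) and Lemma 1.

Next, $|\varphi_i(\tilde t_i)|\le L_i|e_i|$, and $e$ is a function of $(\mathcal X,Z_1,\dots,Z_N)$. Conditional independence and Assumption 4(i) give
$$E\big[\|\varphi_i(\tilde t_i)\|_N^2\mid\mathcal X,Z_1,\dots,Z_N\big]\le C\|e\|_N^2.\tag{6}$$
By (2), $(\mathbb E_N-\mathbb E_B)[\varphi_i(\tilde t_i)]=O_P(\varepsilon_NM^{-1/2})$.

Finally, Taylor's formula and Assumption 4(i)–(ii) give, for every $u\in\mathbb T$,
$$|E[\varphi_i(u)\mid\mathcal X]|\le C|u-t_i|^2,\qquad E[\varphi_i(u)^2\mid\mathcal X]\le C|u-t_i|^2 .$$
The vector $t^*$ is $\mathcal G$-measurable. By the second claim of Lemma 1, given $\mathcal G$, the term $\mathbb E_B[\varphi_i(t_i^*)]$ has mean at most $C\|e^*\|_B^2$ in absolute value and variance at most $C\|e^*\|_B^2/M$. By the first claim, it is $O_P(\varepsilon_N^2+\varepsilon_NM^{-1/2})$. ∎

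**Proof of Theorem 1.** (a) Condition on the training data of each fold and use Assumption 3 with Chebyshev's inequality. This gives
$$\mathbb E_N[\psi_i(\theta_0,t_i)]=\mathbb E_N[\psi_0]+O_P(N^{-1/2}\rho_N),\qquad\mathbb E_N[\psi^a(W_i;\hat\eta_i^{(1)},t_i)]=J_0+O_P(\rho_N).\tag{7}$$
By Assumption 4(iv), $\check J$ differs from the second average by at most
$$\|L^a\|_N\|e\|_N+\|L^a\|_B(\|e\|_B+\|e^*\|_B)=O_P(\varepsilon_N).$$
Now $\check\theta-\theta_0=-\Psi(\theta_0)/\check J$, $\sqrt N\,\mathbb E_N[\psi_0]=O_P(1)$ and $\varepsilon_N\le\sqrt N\varepsilon_N^2$. Lemma 2 and (7) therefore yield (4).

Under the stated rates, the remainder in (4) vanishes. Lyapunov's theorem applies along every sequence of admissible laws, which gives uniform asymptotic normality.

For the variance estimator, Assumption 3, (6) and the boundedness of $\mathbb T$ give
$$\|\psi_i(\theta_0,\tilde t_i)-\psi_0(W_i)\|_N=O_P(r_N'+\varepsilon_N+\gamma_N),\qquad\|\psi^a(W_i;\hat\eta_i^{(1)},\tilde t_i)\|_N=O_P(1).$$
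Also $\check\theta-\theta_0=o_P(1)$, and $\|\psi_0\|_N^2=E[\psi_0^2]+o_P(1)$ because $q>2$. Hence $\hat\sigma/\sigma\to1$ in probability.

(b) Let $P'$ be the law of the infeasible experiment whose replacement labels are drawn from $\operatorname{Bernoulli}(m_i)$. There Assumption 2 holds with $\Gamma=1$, so the preceding proof gives (4) under $P'$ for every $M\le N$.

Given the data and the design, the likelihood ratio of $(B,Z^*)$ between the actual and the infeasible experiment has second moment
$$\prod_{i=1}^N\Big\{1+\frac MN\,\frac{e_i^2}{m_i(1-m_i)}\Big\}\le\exp(M\|e\|_N^2/c).$$
This is at most $e^{1/c}$ when $\|e\|_N\le\varepsilon_N$. By Cauchy–Schwarz, every event $\mathcal A$ satisfies
$$P(\mathcal A)\le\Delta_N+e^{1/(2c)}P'(\mathcal A)^{1/2}.$$
Thus the $O_P$ bound in (4) transfers from $P'$ to $P$. ∎

**Proof of Theorem 2.** We have
$$\Psi(\theta_0)-\mathbb E_N[\psi_0]=(\mathbb E_N-\mathbb E_B)[\psi(W_i;\theta_0,\tilde\eta_i)-\psi_0]+\mathbb E_B[\psi(W_i;\theta_0,\eta^*)-\psi_0].$$
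The first term is $O_P(s_NM^{-1/2})$ by (2). For the second, condition on $B$, the observations outside $B$ and the seeds. The observations in $B$ are then i.i.d. from $P$, and $|B|/M=1+O_P(M^{-1/2})$. By Assumption 3(ii), the second term is $O_P(\lambda_N+r_N'M^{-1/2})$.

The same two arguments give
$$\check J=(\mathbb E_N-\mathbb E_B)[\psi^a(W_i;\tilde\eta_i)]+\mathbb E_B[\psi^a(W_i;\eta^*)]=J_0+O_P(r_N+M^{-1/2}).$$
Solving the linear equation proves the expansion. For the last claim, take $M=N(N^{-1/2}+r_N'+s_N)$. ∎

**Proof of Remark 1.** Condition on the training data of a fold of size $n$. Let $\mathcal F$ be the class of score differences
$$\psi(\cdot\,;\theta_0,\hat\eta^{(1)},\eta^{(2)})-\psi(\cdot\,;\theta_0,\hat\eta^{(1)},\eta_0^{(2)}),$$
with $\eta^{(2)}$ ranging over the realization set of KRKB. As shown in the proof of their Theorem 1, their Assumption 4(i) implies
$$E\sup_{f\in\mathcal F}|\mathbb G_nf|+\sup_{f\in\mathcal F}\|f\|_{P,2}\lesssim\tilde r_N\to0,$$
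where $\mathbb G_n$ is the empirical process of the fold. For independent random signs $\xi_i$, Khintchine's inequality and desymmetrization give
$$E\sup_{f\in\mathcal F}\|f\|_n\lesssim E\sup_{f\in\mathcal F}\Big|n^{-1/2}\sum_i\xi_if(W_i)\Big|\le2E\sup_{f\in\mathcal F}|\mathbb G_nf|+\sup_{f\in\mathcal F}|Pf|\lesssim\tilde r_N .$$
So we may take $s_N=r_N'+\tilde r_N$. Their Assumption 4(ii) handles $\psi^a$ in the same way.

Their realization set satisfies our Assumption 3(ii), with $r_N'+C\tilde r_N$ in place of $r_N'$. By Taylor's formula, the sum of their first- and second-derivative bounds serves as $\lambda_N$. Finally, for $M=o(N)$ the reduced sample has at least $N/2$ observations with probability tending to one. Take $\eta^*$ to be the estimate for any one fold of that sample, and $\mathcal T_N$ to be the union of the realization sets over sample sizes between $N/2$ and $N$. ∎

**Proof of Theorem 3.** The bounds in the proofs of Lemma 2 and Theorem 1 give
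$$\tilde\theta-\theta_0=-\frac{\mathbb E_N[\psi_0]+\mathbb E_N[\varphi_i(\tilde m_i)]+O_P(N^{-1/2}\rho_N+\varepsilon_N\gamma_N)}{J_0+O_P(\rho_N+\varepsilon_N)}.\tag{8}$$

(a) Given the design and all treatments, the variables $\varphi_i(\tilde m_i)$ are independent and centered, with variances at most $Ce_i^2$. Their average is $O_P(\varepsilon_NN^{-1/2})$, and (8) gives the claim.

(b) Expand $\varphi_i$ to first order, and apply the same conditioning to $\{\nabla\psi_i^0(m_i)-a_iV_i\}e_i$ and to the Taylor remainder. This gives
$$\mathbb E_N[\varphi_i(\tilde m_i)]=\mathbb E_N[a_iV_ie_i]+O_P(\varepsilon_N^2+\varepsilon_NN^{-1/2}).$$
We control the leading term by a Bernoulli analogue of the second-order Stein identity; compare Bellec and Zhang (2021) and the double centering of Chen, Syrgkanis and Austern (2022).

Fix a fold $I$, and condition on the design and the treatments outside it. Let $f(z)$ solve (5) with labels $z$. Let $\partial_j$ denote the difference between setting $D_j=1$ and $D_j=0$, so that $H_j=\partial_jf_j$. The vector $z-f(z)$ is a subgradient of $\Omega_I$ at $f(z)$. Monotonicity of subgradients gives $|f(z)-f(z')|^2\le\langle z-z',f(z)-f(z')\rangle$, and hence
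$$\sum_{i\in I}(\partial_jf_i)^2\le H_j.\tag{9}$$

Let $\bar e_i$ be $e_i$ with $D_i$ integrated out. Then $e_i=\bar e_i+V_iH_i$. For $i\ne j$, write $\bar e_i=\omega_{ij}+V_j\,\partial_j\bar e_i$, where neither coefficient depends on $(D_i,D_j)$. Multiplying the expansions of $\bar e_i$ and $\bar e_j$ gives
$$E[V_iV_j\bar e_i\bar e_j]=E[V_i^2]\,E[V_j^2]\,E[\partial_j\bar e_i\;\partial_i\bar e_j].$$
Jensen's inequality, the bound $2|xy|\le x^2+y^2$ and (9) now yield
$$E\Big(\sum_{i\in I}a_iV_i\bar e_i\Big)^2\le C\sum_{i\in I}E[e_i^2+H_i].$$

Both values of $D_i$ have probability at least $2c$, so $E|e_i|\ge2c\,E[H_i]$. Also $|e_i|\le1$. After removing the conditioning, the last display is at most $CN\,E\|e\|_N\le CN(\varepsilon_N+\Delta_N)$. Summing over the folds gives $\sqrt N\,\mathbb E_N[a_iV_ie_i]=b_N+o_P(1)$. Substituting this in (8) proves the expansion. The equivalence follows because $c\le|J_0|\le C$. ∎

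**Proof of Corollary 1.** Assumption 2 holds with $\Gamma=1/(2c)$. The function $\psi_i^0$ is affine, with gradient
$$\Big(1-\frac{D_i}{m_i},\ \frac{1-D_i}{1-m_i}-1\Big).$$
This gradient is bounded and centered given $\mathcal X$. Moreover, $\Lambda_i\le c^{-2}|\tilde m_i-m_i|$. Since $\check J=-1$, Lemma 2 gives
$$\check\theta-\theta_N=\mathbb E_N[w(D_i,\tilde m_i)U_i]+o_P(N^{-1/2}).$$
Given the design and the treatments, replacing $\tilde m$ by $m$ changes this average by a centered variable with variance at most $C\|\tilde m-m\|_N^2/N$. The change is therefore $o_P(N^{-1/2})$. The Berry–Esseen theorem, applied conditionally on $\mathcal X$, completes the proof. ∎

**Proof of Theorem 4.**

*Step 1: Upper bound.* On $\mathcal C_N(\varepsilon)$, Assumptions 1–4 hold with $c=1/16$ and $\gamma_N=\varepsilon$. By (6) and (8), $\tilde\theta-\theta_0=O_P(N^{-1/2}+\varepsilon)$. For $M\le1$, use $\tilde\theta$.

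For $M\ge2$, run Algorithm 1 with expected block size $M'=\min(M/2,\sqrt N)$. If $|B|>M$, skip the refit and return $\tilde\theta$. Theorem 1(a) and the inequality $\varepsilon N^{-1/4}\le\varepsilon^2+N^{-1/2}$ give $\check\theta-\theta_0=O_P(R)$. By Chebyshev's inequality, $P(|B|>M)\le2/M$. This probability is small for large $M$, while for bounded $M$ the error of $\tilde\theta$ is itself $O_P(R)$. The bound is therefore uniform in $M$.

*Step 2: Reduction to testing.* It suffices to prove the lower bound for each term of $R$. We use Le Cam's inequality. Suppose two priors have constant parameter values at distance at least $2s$, and the induced laws of everything observed are at total variation distance at most $\tau$. Then every estimator has error at least $s$ with probability at least $(1-\tau)/2$ under one of the priors.

Divide $[0,1]$ into $G$ equal cells. The priors below assign independent parameters to the cells, and $G$ may be arbitrarily large for each $N$. Except with probability at most $N^2/G$, the $X_i$ fall in distinct cells. On that event, their cell parameters are i.i.d. given the covariates.

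*Step 3: The terms $N^{-1/2}$ and $\varepsilon^2$.* These follow from standard constructions (compare Balakrishnan, Kennedy and Wasserman, 2023). Let the learner always return $1/2$, so that refits are uninformative. Let $E[Y\mid D,X]=\theta(D-m_0(X))$, so that $\ell_0=0$.

With $m_0=1/2$, the values $\theta=1/2$ and $\theta=1/2+c_1N^{-1/2}$ give Kullback–Leibler divergence at most $Cc_1^2$. Taking $c_1$ small proves the first bound.

Next, take $\theta=1/2$ and $m_0=1/2\pm\varepsilon$, with independent fair signs across cells. After averaging over the sign, $P(D=1)=1/2$ and $E[Y\mid D]=(1/2-2\varepsilon^2)(D-1/2)$. This is also the law obtained from $m_0=1/2$ and $\theta=1/2-2\varepsilon^2$. Thus $\tau\le N^2/G$, which proves the second bound.

*Step 4: A nearly calibrated version of (1).* Choose an integer $k\ge4$ with $\alpha(k+1)>1$. Constants below may depend on $k$. Put $\kappa=c_1\varepsilon/\sqrt{M+1}$ with $c_1\le1/8$. Let $\mu$ have density
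$$\pi(u)\propto\{(u-1/4)(3/4-u)\}^k,\qquad u\in[1/4,3/4].$$
Let $D\mid\mu\sim\operatorname{Bernoulli}(\mu)$ and $T=\mu+\kappa(D-\mu)$. With $u_d=(v-\kappa d)/(1-\kappa)$, the joint densities of $(T,D)$ at $(v,1)$ and $(v,0)$ are
$$q_1(v)=\frac{\pi(u_1)u_1}{1-\kappa},\qquad q_0(v)=\frac{\pi(u_0)(1-u_0)}{1-\kappa}.$$

Set $h=q_1/(q_0+q_1)$ and $\delta(v)=\min(v-1/4,\,3/4-v)$. We have $|u_d-v|\le2\kappa$ and $|(\log\pi)'(u)|\le k/\delta(u)$. So whenever $\delta(v)\ge4\kappa$, the log odds of $h(v)$ and of $v$ differ by at most $C\kappa/\delta(v)$. For these $v$,
$$|h(v)-v|\le C_1\kappa/\delta(v),\qquad q_0(v)+q_1(v)\le C\delta(v)^k .$$

Let $C_0=\max(4,8C_1)$. Define $\bar h(v)=h(v)$ if $\delta(v)\ge C_0\kappa$, and $\bar h(v)=v$ otherwise. For large $N$, $\bar h(T)\in[1/8,7/8]$. The last display, $k\ge4$ and $|T-\mu|\le\kappa$ give
$$E|\bar h(T)-T|^4\le C\kappa^4,\qquad P(\bar h(T)\ne h(T))\le P(\delta(\mu)<(C_0+1)\kappa)\le C\kappa^{k+1}.\tag{10}$$

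*Step 5: The two priors.* The seed consists of independent standard normal variables $\zeta_{i,z}$, for $i\le N$ and $z\in\{0,1\}^N$. Put $\theta'=1/\{2(1-\kappa)\}$. Both learners clip the following outputs to $[1/16,15/16]$.

Under the first prior, each cell receives an independent copy of $\mu$. Set $m_0=\mu(X)$ and $E[Y\mid D,X]=\{D-\mu(X)\}/2$, so that $\theta_0=1/2$ and $\ell_0=0$. On labels $z$, the output at unit $i$ is
$$\mu(X_i)+\kappa\{z_i-\mu(X_i)\}+(\varepsilon/4)\zeta_{i,z}.$$

Under the second prior, each cell receives an independent copy of $T$. Set $m_0=\bar h(T(X))$ and $E[Y\mid D,X]=\theta'\{D-T(X)\}$, so that $\theta_0=\theta'$ and $\ell_0=\theta'(m_0-T)$. The output is
$$T(X_i)+(\varepsilon/4)\zeta_{i,z}.$$

We check membership in $\mathcal C_N(\varepsilon)$. The range conditions hold for large $N$. By Chebyshev's inequality, the noise at the observed labels has empirical norm at most $\varepsilon/2$, except with probability at most $1/N$. Clipping cannot increase the error, and $\kappa\le\varepsilon/2$. So the first prior is supported on the class.

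For the second prior, (10) and the law of large numbers give $\|m_0-T\|_{P,4}\le C_2\kappa$, with prior probability tending to one as $G\to\infty$. For such a law, Chebyshev's inequality gives
$$P(\|m_0-T\|_N^2>2C_2^2\kappa^2)\le1/N.$$
Choose $c_1$ so small that $\sqrt2\,C_2c_1\le1/2$. These pairs then belong to the class. The remaining prior mass can be made arbitrarily small by increasing $G$.

*Step 6: Indistinguishability.* Define $T_i=\mu(X_i)+\kappa\{D_i-\mu(X_i)\}$ under the first prior and $T_i=T(X_i)$ under the second. Give the estimator these variables and the unclipped outputs, which can only help it.

On distinct cells, the triples $(T_i,D_i,Y_i)$ are i.i.d., and $T_i$ has the same law under both priors. The conditional treatment probabilities are $h(T_i)$ and $\bar h(T_i)$, respectively. Under the first prior, $D_i-T_i=(1-\kappa)\{D_i-\mu(X_i)\}$. Hence $E[Y_i\mid T_i,D_i]=\theta'(D_i-T_i)$ under both priors, and this mean determines the law of the binary outcome. By (10), the two laws of $(X_i,T_i,D_i,Y_i)_{i\le N}$ are at total variation distance at most
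$$N^2/G+CN\kappa^{k+1}=o(1).$$

Given these variables, the answers to a query $z$ under the two priors are
$$T_i+\kappa(z_i-D_i)+(\varepsilon/4)\zeta_{i,z}\qquad\text{and}\qquad T_i+(\varepsilon/4)\zeta_{i,z}.$$
Distinct queries have independent noise, and repeated queries reveal nothing new. Each changed label contributes $8\kappa^2/\varepsilon^2$ to the Kullback–Leibler divergence. By the chain rule, the divergence between the full adaptive transcripts, including the original fit, is at most $8M\kappa^2/\varepsilon^2\le8c_1^2$.

Pinsker's inequality now gives $\tau\le2c_1+o(1)\le1/4+o(1)$. Since $\theta'-1/2\ge\kappa/2$, Step 2 shows that the error is at least $\kappa/4$ with probability at least $3/8-o(1)$ for some pair in the class. This proves the bound for the third term of $R$. ∎
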